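# Minimax Regret of Fake News Detection via Crowd Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

A social network receives $M$ news items in each of $T$ epochs, observes which users flag them, and sends $k$ of them to an expert. The flagging accuracies of its $n$ users are unknown. Tschiatschek et al. introduced this problem and gave a regret bound that can be exponential in $n$ and $M$. General bandit methods give either $\widetilde O(\sqrt{nkMT})$ or bounds that deteriorate as flags become more informative. We show that, for any fixed prior probability that an item is fake and any $M\ge 2k$, the minimax regret is
$$\widetilde\Theta\big(\min\{kT,\ \sqrt{nkT}+nk\}\big).$$
The upper bound holds for all flagging accuracies, all horizons and every fixed sequence of audiences, and it depends on $M$ only through logarithms. It rests on a structural fact: once the distribution of the flags is known, the probability that an item is fake is an affine function of the users' accuracies. That distribution can be learned without the expert.

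## 1 Introduction

Fact-checkers can examine only a small part of what circulates on a social network. Users' flags can direct their attention, but some users are careful, some rarely react, and some mislead on purpose. The platform must therefore use the same few reviews both to stop fake news and to learn whom to trust. We ask how much utility this learning has to cost.

**Detection via posterior sampling.** Tschiatschek, Singla, Gomez Rodriguez, Merchant and Krause [16] formalized the problem and proposed the algorithm DETECTIVE. Their main theorem concerns news that is worth blocking only in the epoch in which it appears. Through a reduction to reinforcement learning [12], it bounds the expected regret by
$$O\Big(C_\star\sqrt{M'T\log(C_\star M'T)}\Big),\qquad M'=\binom Mk .$$
Here $C_\star$ counts the possible spreads and flag patterns of an epoch, and it can be exponential in $n$ and $M$.

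**Detection via general bandit methods.** The probability that an item is fake is a logistic function of its flags, with $O(n)$ parameters. Contextual bandit results therefore apply. Those of Neu et al. [11] for $k=1$ and of Qin and Zhang [14] for general $k$ give regret $\widetilde O(\sqrt{nkMT})$. The factor $\sqrt M$ is costly, since a large volume of news is the reason for using the crowd. Methods for logistic bandits [2, 6, 8] avoid this factor but depend polynomially on the inverse $\kappa$ of the smallest slope of the link. If users have accuracy $0.9$, then $\kappa$ is exponential in the audience size. If one user is infallible, it is infinite.

### 1.1 Leveraging the flags of unreviewed news

These methods do not learn from the flags of the $M-k$ unreviewed items. Such flags cannot always identify the users' parameters: for instance, they may fail to distinguish experts from spammers. We show that they do identify the nonlinear part of the problem. What remains to be learned from the expert is a linear model of dimension $n+1$.

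### 1.2 Our Contributions

We work in the setting of the main theorem of [16]. Our contributions are as follows.

- We design an algorithm, INSPECTOR, with regret $\widetilde O(\sqrt{nkT}+nk)$ for every value of the users' parameters, and hence under every prior on them (Theorem 1). Up to logarithms, its guarantee is never worse than $\sqrt{nkMT}$, and it is better by a factor $\sqrt M$ once $T\ge nk$.
- We prove a lower bound that matches up to logarithmic factors for all $n,k,T$ and $M\ge2k$ (Proposition 1).
- We show that the posterior probability of being fake is affine in the users' parameters, up to an error whose weighted sum of squares over the whole horizon is $\widetilde O(n)$ (Lemmas 1 and 4).

These results concern regret only. INSPECTOR samples from a distribution on an exponentially large grid, and we do not claim that it runs in polynomial time. Our constants depend on the prior probability that an item is fake.

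## 2 Related Work

**Crowd signals for fact-checking.** The model and the benchmark are due to [16]. Kim et al. [9] schedule fact-checks by stochastic control, treating users as equally reliable.

**Contextual and logistic bandits.** Qin and Zhang [14] obtain regret $\widetilde O(\sqrt{kMT\log|\mathcal F|})$ for a reward class $\mathcal F$. A discretization of our model has $\log|\mathcal F|=\widetilde O(n)$. Their result, like the Bayesian bound of [11], also allows adaptively chosen contexts, which ours does not. For $k=1$ and dimension $d$, Faury et al. [6] obtain $\widetilde O(d\sqrt T+\kappa d^2)$. Jun et al. [8] obtain the leading term $\sqrt{dT}$ under a context diversity assumption, with an additive term depending on $\kappa$. Bae and Lee [2] remove that assumption, with regret $\widetilde O(\kappa\sqrt{dT}+\kappa^{2.5}d^{2.5})$.

**Linear bandits.** Takemura et al. [15] prove the rate $\widetilde\Theta(d\sqrt{kT}+dk)$ for linear semi-bandits with arbitrarily many arms. Our $nk$ lower bound follows their delayed-feedback argument. Our selection rule uses the independent levels of Auer [1] and Chu et al. [3]. Misspecification can in general be amplified by a factor $\sqrt d$ [10]. To avoid this loss, we combine the levels with online leverage sampling [4] and a standard ridge regression argument (cf. [18]).

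**Crowdsourcing without labels.** The flags follow the model of Dawid and Skene [5]. The rank-one structure of their second and third moments was used to estimate accuracies by Parisi et al. [13] and Jaffe et al. [7]. We use it to linearize the posterior, including when the accuracies are not identifiable. We estimate the distribution of the flags by a tempered posterior, a standard device [17].

## 3 The Model

### 3.1 News and Their Audiences

Let $U=\{1,\dots,n\}$ be the users. Each of $T$ epochs brings $M$ news items, numbered consecutively as $i=1,\dots,N$ with $N=MT$. Item $i$ has an audience $U_i\subseteq U$ and a value $v_i\in[0,1]$. The value is the normalized number of users spared if the item is blocked in its own epoch. Blocking it later has no value.

Audiences and values are arbitrary but fixed in advance. By conditioning, this covers random spreads that are independent of the labels, the users' responses and the algorithm.

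### 3.2 Users' Flags

Items are independent. Item $i$ is fake ($y_i=1$) with known probability $\omega\in(0,1)$. We write $\bar\omega=1-\omega$ and $o=\omega/\bar\omega$.

Given $y_i$, the users $u\in U_i$ give independent responses $z_{i,u}\in\{0,1\}$, where $1$ is a flag. The response of $u$ has distribution $a_u$ on fake news and $b_u$ on other news. The unknown parameter is $\theta=(a_u(1),b_u(1))_{u\in U}\in[0,1]^{2n}$. In the notation of [16], $a_u(1)=\theta_{u,f}$ and $b_u(0)=\theta_{u,\bar f}$.

Put $m_u=\omega a_u+\bar\omega b_u$. For a given item, define the following functions of its flag pattern $z$:
$$P_1=\prod_{u\in U_i}a_u(z_u),\qquad P_0=\prod_{u\in U_i}b_u(z_u),\qquad P=\omega P_1+\bar\omega P_0,\qquad p=\frac{\omega P_1}{P}.$$
Thus $p_i=p(z_i)$ is the probability that item $i$ is fake given its flags.

### 3.3 Objective: Minimizing Regret

The algorithm knows $n,M,k,T$ and $\omega$, where $1\le k\le M$. In epoch $t$ it sees the audiences, values and flags of the $M$ items. It selects a set $S_t$ of at most $k$ of them, observes their labels, and gains $\sum_{i\in S_t}v_iy_i$.

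The benchmark OPT knows $\theta$. It selects the set $S_t^*$ of the $k$ items with largest $v_ip_i$, breaking ties by index. The difference in expected utility is
$$\operatorname{Regret}(T)=\mathbb E\sum_{t=1}^T\Big(\sum_{i\in S_t^*}v_ip_i-\sum_{i\in S_t}v_ip_i\Big).$$

## 4 Our Methodology

We first explain the linearization when the distribution of the flags is known. We then show how to learn that distribution, and finally how to select news.

Throughout, $C$ denotes positive constants that depend only on $\omega$ and may change from line to line. Set
$$K=\frac{9}{\min\{\omega,\bar\omega\}},\qquad L=\lceil C_0\log(2nN)\rceil,\qquad \epsilon=\sqrt{\frac n{kT}}.$$
The constant $C_0=C_0(\omega)$ is sufficiently large, and no constant $C$ depends on it. If $kT\le n$, every algorithm has regret at most $\sqrt{nkT}$. For the upper bound we therefore assume $n<kT$, so that $1/N\le\epsilon<1$. We write $h^2(P,P')=\sum_z(\sqrt{P(z)}-\sqrt{P'(z)})^2$ for the squared Hellinger distance.

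### 4.1 Inferring News Labels: Known Distribution of Flags

Fix an item. Vectors below are indexed by its audience, and $x_J=\prod_{u\in J}x_u$. Given distributions $q_u$ with full support on $\{0,1\}$, let $Q=\prod_u q_u$ and
$$\sigma_u=\sqrt{q_u(0)q_u(1)},\qquad X_u=\frac{z_u-q_u(1)}{\sigma_u},\qquad \alpha_u=\frac{a_u(1)-q_u(1)}{\sigma_u}.$$
Define $\beta_u$ and $\mu_u$ like $\alpha_u$, using $b_u$ and $m_u$. The functions $X_J$ are orthonormal under $Q$, and
$$F:=\frac{P_1}Q=\sum_J\alpha_JX_J,\qquad D:=\frac PQ=\sum_J(\omega\alpha_J+\bar\omega\beta_J)X_J,\qquad \beta=-o\alpha+\frac{\mu}{\bar\omega}. \tag{1}$$

Primes denote the same quantities for a second parameter $\theta'$, with the same $q_u$. Define
$$\Psi=\sum_{|J|\text{ even}}\alpha'_JX_J+\sum_{|J|\text{ odd}}\alpha_{\min J}\,\alpha'_{J\setminus\{\min J\}}X_J. \tag{2}$$
For given $\theta'$, $q$ and $z$, this is a known linear function of
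$$\vartheta=(1,a_1(1),\dots,a_n(1))\in\mathbb R^{n+1}.$$

Suppose that $P'=P$, and take $q_u=m_u$. The coefficient of $X_uX_v$ in $D$ is then $o\,\alpha_u\alpha_v$. Hence $\alpha_u\alpha_v=\alpha'_u\alpha'_v$ for all $u\ne v$, and all products of even order agree. It follows that $F=\Psi$. So $p=\omega\Psi/D'$ is exactly linear in $\vartheta$, however far $\theta'$ is from $\theta$.

### 4.2 Inferring News Labels: Learning the Distribution of Flags

**Warm-up reviews.** To make this identity stable, we need coarse information about each user. Each epoch begins with two kinds of reviews, taken in index order while slots remain. The counts $N_u$ and $N_{u,\zeta}$, defined in the table below, are frozen during the epoch.

1. *Blind reviews.* An item is *familiar* if $\sum_{u\in U_i}1/(N_u+1)\le L^{-2}$. Select the unfamiliar items.
2. *Targeted reviews.* A response $(u,\zeta)\in U\times\{0,1\}$ is *scarce* if $N_{u,\zeta}<16L/\epsilon$. Among the remaining items, select those that show a scarce response.

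**Learning about users.** For item $i$ we use the following $5n$ binary sequences, which we call tallies.

| Entries | Taken over | Length | Mean under $\theta$ |
|---|---|---|---|
| $z_{s,u}$ | all $s<i$ with $u\in U_s$ | $n_u$ | $m_u(1)$ |
| $y_s\mathbf 1\{z_{s,u}=\zeta\}$ | blind reviews of earlier epochs with $u\in U_s$ | $N_u$ | $\omega a_u(\zeta)$ |
| $y_s$ | targeted reviews of earlier epochs that showed $(u,\zeta)$ while it was scarce | $N_{u,\zeta}$ | $\omega a_u(\zeta)/m_u(\zeta)$ |

Let $\Gamma$ be the set of parameters in $(0,1)^{2n}$ whose coordinates are multiples of $1/(2nN^2)$. Let $\mathcal C_i$ consist of the $\theta'\in\Gamma$ that pass the following test: for every prefix of every tally, of length $l\ge1$, the squared Hellinger distance between its empirical distribution and the Bernoulli distribution predicted by $\theta'$ is at most $L/l$. These sets decrease with $i$.

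For each item $i$, draw $\theta'_i\in\mathcal C_i$ with probability proportional to the square root of the likelihood of $z_1,\dots,z_{i-1}$. This likelihood uses only flags, including those of unreviewed items.

**Inferring labels.** Let item $i$ be familiar, so that $n_u\ge N_u\ge L^2-1\ge2L$ for $u\in U_i$. Let $q_u(1)$ be the empirical flag rate of $u$, clipped to $[L/n_u,1-L/n_u]$. Using $\theta'=\theta_i'$, we define a feature $\phi(z)\in\mathbb R^{n+1}$ and a weight $w(z)\le1$ according to the strength of the audience.

- *Weak audience*, $\|\alpha'\|\le3K$. Let $\phi$ be the coefficient vector for which $\langle\phi,\vartheta\rangle=\omega\Psi/D'$, and put $\gamma=1$.
- *Medium audience*, $3K<\|\alpha'\|\le\sqrt L$. Let $\phi=(p',0,\dots,0)$, and put $\gamma=1/L$.
- *Strong audience*, $\|\alpha'\|>\sqrt L$. Let $\phi=(p',0,\dots,0)$ and $w=1$.

In the first two cases, set
$$R=\prod_u\big((1-\gamma)a'_u+\gamma q_u\big),\qquad w=\min\{1,P'/R\}.$$
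In all cases the *penalty* is $\pi=\min\{1,\epsilon/w\}$. It discourages patterns on which the approximation is unstable, such as those where reliable users contradict each other.

Write $\phi_i,w_i,\pi_i$ for the values at $z_i$. If $\mathcal C_i$ is empty, put $w_i=0$ and $\pi_i=1$. An item is *usable* if it is familiar, shows no scarce response, and has $w_i\ge\epsilon$. Its *class* is the integer $c\ge0$ with $2^{-c-1}<w_i\le2^{-c}$.

### 4.3 Our Algorithm INSPECTOR

The algorithm has levels $\ell=1,\dots,\lceil\log_2(1/\epsilon)\rceil$ and ranks $r=0,\dots,r_{\max}$, where $r_{\max}=\lceil\log_2N\rceil$. Put $\eta_\ell=2^{-\ell}$ and $\tau_\ell=(\eta_\ell/(4L))^2$. For each level, class and rank it stores a matrix $V_{\ell,c,r}$, initially the identity, and a vector $Y_{\ell,c,r}$, initially zero.

In each epoch, INSPECTOR first makes the warm-up reviews. All other items start *active*, with score $\hat f_i=0$. A selected item ceases to be active. We write $k'$ for the current number of free slots, and selection ends when $k'=0$. The levels are run in increasing order, each with the following steps.

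1. **Rank.** For each active usable item $i$, of class $c$, let $r_i$ be the smallest $r$ with $\phi_i^\top V_{\ell,c,r}^{-1}\phi_i>\tau_\ell2^{-r}$. If there is none, let $r_i=r_{\max}$. The *mass* of the item is $2^{-r_i}$.
2. **Sample.** Sort these items by decreasing mass. Cut them into consecutive blocks of mass exactly $1$, except that the last may be lighter; this is possible because the masses are powers of two. The items in the first $k'$ blocks are *enrolled* at level $\ell$. From each of these blocks, independently, select at most one item, choosing $i$ with probability $2^{-r_i}$. Let $I_i$ indicate this selection.
3. **Estimate.** For each item still active, let $\hat p_i=\phi_i^\top V_{\ell,c,r_i}^{-1}Y_{\ell,c,r_i}$ if it is usable, and $\hat p_i=0$ otherwise. Replace $\hat f_i$ by the point of $[\hat f_i-\eta_\ell,\hat f_i+\eta_\ell]$ nearest to $v_i\hat p_i-\pi_i$.
4. **Filter.** Let $x$ be the $k'$-th largest active score. Select the active items with score above $x+2\eta_\ell$. Deactivate those with score below $x-2\eta_\ell$.

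After the last level, fill the free slots with arbitrary active items. There are always at least $k'$ of them.

At the end of the epoch, for each level $\ell$, each item $i$ of class $c$ enrolled there, and each $r\ge r_i$, update
$$V_{\ell,c,r}\leftarrow V_{\ell,c,r}+\phi_i\phi_i^\top,\qquad Y_{\ell,c,r}\leftarrow Y_{\ell,c,r}+2^{r_i}I_iy_i\phi_i .$$
Here $r_i$ and $I_i$ are those of level $\ell$. Note that the matrices include enrolled items that were not reviewed. Labels obtained in Step 4 or in the final fill are not used.

## 5 Analysis

We first state the cost that no algorithm can avoid.

**Proposition 1.** *For every $\omega\in(0,1)$ there is $c_\omega>0$ with the following property. For all $n,k,T\ge1$ and $M\ge2k$, every algorithm has an instance on which*
$$\operatorname{Regret}(T)\ge c_\omega\min\{kT,\ \sqrt{nkT}+nk\}.$$

*Proof.* In each epoch draw a user $u_t$ uniformly and independently. Give $2k$ items audience $\{u_t\}$ and value $1$. Give the others an empty audience and value $0$. Draw independent uniform signs $s_u$, and for $0<\Delta\le\frac12\min\{\omega,\bar\omega\}$ put
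$$a_u(1)=\frac12+\frac{s_u\Delta}{2\omega},\qquad b_u(1)=\frac12-\frac{s_u\Delta}{2\bar\omega}.$$
Flags are fair coins under either sign. A flagged item has $p_i=\omega+s_u\Delta$, and an unflagged one has $p_i=\omega-s_u\Delta$.

Fix $t$, the user $u_t=u$, and the other users' signs. Suppose $x$ of the $2k$ items are flagged. Summed over the two values of $s_u$, any selection has expected utility at most $2\omega k$, while OPT obtains $2\omega k+2\Delta\min\{x,2k-x\}$. Splitting the items into $k$ pairs shows that $\mathbb E\min\{x,2k-x\}\ge k/2$. The average regret in epoch $t$ is therefore at least $\frac12\Delta k(1-\mathrm{TV}_t)$. Here $\mathrm{TV}_t$ is the total variation distance between the laws of the earlier history under the two signs.

In expectation, that history contains at most $kT/n$ labels of items seen by $u$. Its Kullback–Leibler divergence is thus at most $C\Delta^2kT/n$. Take $\Delta$ to be a small constant times $\min\{1,\sqrt{n/(kT)}\}$. Pinsker's inequality gives $\mathrm{TV}_t\le\frac12$, so the regret is $\Omega(\min\{kT,\sqrt{nkT}\})$.

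Alternatively, take $\Delta$ constant. The two histories can be coupled to agree unless $u$ appeared earlier, so $\mathrm{TV}_t\le(t-1)/n$. The first $\min\{T,\lceil n/2\rceil\}$ epochs then give regret $\Omega(k\min\{T,n\})$.

The larger of these two bounds has the claimed order. Some realization of the signs and audiences is at least as bad as the average. ∎

INSPECTOR attains this rate up to logarithmic factors.

**Theorem 1.** *For every $\omega\in(0,1)$ there is $C_\omega$ with the following property. For all $n,T\ge1$ and $1\le k\le M$, all $\theta\in[0,1]^{2n}$, and all audiences and values, INSPECTOR satisfies*
$$\operatorname{Regret}(T)\le\min\Big\{kT,\ C_\omega\big(\sqrt{nkT}+nk\big)\log^7(2nMT)\Big\}.$$

The rest of this section proves the theorem. The bound $kT$ is trivial.

We may assume that $\theta\in\Gamma$. Indeed, rounding $\theta$ to $\Gamma$ changes the law of all labels and flags by at most $1/(2N)$ in total variation. The utility of every policy therefore changes by at most $\frac12$. So does that of OPT, which is the maximum over policies. Hence the regret changes by at most $1$.

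### 5.1 Learning about Users

Let $H_i=h(P,P')$ for item $i$ and the draw $\theta'_i$. For familiar items, let $\nu_i^2=\sum_{u\in U_i}L/n_u$.

**Lemma 1.**

(a) $\Pr(\theta\notin\mathcal C_N)\le1/N$.

(b) $\sum_i\mathbb E[\mathbf 1\{\theta\in\mathcal C_i\}H_i^2]\le2nL$ *and* $\sum_{i\text{ familiar}}\nu_i^2\le nL^2$.

(c) *There are at most $C(nL^3+nL/\epsilon+nkL)$ warm-up reviews.*

*Proof.* (a) Blind reviews depend only on audiences, so the first two kinds of tallies are i.i.d. with the stated means. For the third kind, reveal the items in index order. One scarce response suffices for a targeted review. Hence whether item $i$ enters the tally of $(u,\zeta)$ is decided by the earlier items and $z_{i,u}$ alone. Given the earlier items and that it enters, $y_i$ has mean $\omega a_u(\zeta)/m_u(\zeta)$.

Each tally is thus a prefix of an i.i.d. sequence. By Chernoff's bound and $h^2\le\mathrm{KL}$, each test fails with probability at most $2e^{-L}$. Take a union bound over $5nN$ tests.

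(b) Let $W_i$ be the sum, over $\theta'\in\mathcal C_i$, of the square root of the likelihood ratio of $\theta'$ to $\theta$ on $z_1,\dots,z_{i-1}$. Let $W_i^+$ be the same sum with $z_i$ included. Write $\mathbb E_i$ for expectation given the earlier items. When $\theta\in\mathcal C_i$, we have $\mathbb E_i[W_i^+/W_i]=1-\frac12\mathbb E_iH_i^2$. Jensen's inequality then gives
$$\tfrac12\mathbb E_iH_i^2\le\mathbb E_i\log(W_i/W_i^+).$$
The indices with $\theta\in\mathcal C_i$ form an initial segment. On it, $W_{i+1}\le W_i^+$ and $W_i^+\ge1$. So the logarithms sum to at most $\log|\Gamma|\le nL$. The second claim follows by summing a harmonic series for each user.

(c) Each targeted review lengthens one of $2n$ tallies, and none of these exceeds length $16L/\epsilon+k$.

For blind reviews, there are at most $nL$ epochs in which some $N_u+1$ more than doubles. They contain at most $nkL$ reviews. Over the blind reviews of the other epochs, the quantities $\sum_{u\in U_i}1/(N_u+1)$ add up to at most $2n\log(N+1)$, because $x\le2\log(1+x)$ on $[0,1]$. Each of them exceeds $L^{-2}$. ∎

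**Lemma 2.** *Let item $i$ be familiar and let $\theta,\theta'\in\mathcal C_i$. Put $\delta=\alpha-\alpha'$ and $\nu=\nu_i$.*

(a) *For both parameters, $a_u,b_u,m_u\le Kq_u$. Consequently $|\alpha_uX_u|$, $|\beta_uX_u|$ and $|\alpha_u|$ are at most $K$, and likewise with primes.*

(b) $\|\mu\|^2+\|\mu'\|^2\le C\nu^2$, $\ \nu^2\le 2/L$, *and* $\|\delta\|^2\le C/L$.

(c) *If $(u,\zeta)$ is not scarce, then $a_u(\zeta)\le6K(a'_u(\zeta)+\epsilon q_u(\zeta))$, and likewise for $b_u$.*

*Proof.* (a) The test and the clipping give
$$\big|\sqrt{m_u(\zeta)}-\sqrt{q_u(\zeta)}\big|\le2\sqrt{L/n_u}\le2\sqrt{q_u(\zeta)}.$$
So $m_u\le9q_u$, and $a_u,b_u\le Kq_u$. Now use $\alpha_uX_u=a_u/q_u-1$, its analogue for $\beta_u$, and $\mathbb E_QX_u^2=1$.

(b) Let $g,g'\le Kq_u$ be distributions on $\{0,1\}$. Evaluating their difference at the response that is rarer under $q_u$ gives
$$(g(1)-g'(1))^2\le8K\sigma_u^2h^2(g,g').$$
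Apply this with $h^2(m_u,q_u)\le8L/n_u$, with the same bound for $m_u'$, and with $h^2(a_u,a'_u)\le8L/(\omega N_u)$. Familiarity gives $\sum_u1/n_u\le\sum_u1/N_u\le2L^{-2}$.

(c) Let $x=\omega a_u(\zeta)/m_u(\zeta)$. The test gives $\sqrt x\le\sqrt{x'}+\sqrt\epsilon/2$, so $x\le2x'+\epsilon$. The empirical frequency of the response is at least $16L/n_u$, so $m_u(\zeta)\le(5/3)^2m_u'(\zeta)\le3m'_u(\zeta)$. Multiply the two bounds and use $m'_u\le9q_u$. For $b_u$, argue with $1-x$. ∎

Since $C_0$ is large, (b) lets us assume $\|\delta\|\le1$ and $\|\mu\|,\|\mu'\|\le\bar\omega$.

### 5.2 The Posterior Is Nearly Affine

We use some standard facts about the Hellinger distance. It satisfies $h^2(P,P')\le\sum_z(P-P')^2/P'$, and $h^2$ is subadditive over products. With $H=h(P,P')$, we also have
$$P\{P>4P'\}\le4H^2,\qquad \mathbb E_Pf\le2\mathbb E_{P'}f+2H^2\quad\text{for }0\le f\le1, \tag{3}$$
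$$|\mathbb E_Pf-\mathbb E_{P'}f|\le H\sqrt{2\mathbb E_Pf^2+2\mathbb E_{P'}f^2}\quad\text{for all }f. \tag{4}$$
Next, if $\|x\|,\|x'\|\le\Lambda$, then telescoping $x^{\otimes j}-x'^{\otimes j}$ gives
$$\sum_{|J|=j}(x_J-x'_J)^2\le\frac{j^2\Lambda^{2j-2}}{j!}\|x-x'\|^2. \tag{5}$$
Finally, for $f=\sum_Jf_JX_J$, write $\|f\|_\lambda^2=\sum_J\lambda^{|J|}f_J^2$.

**Lemma 3.** *Let $B\ge1$, and let $g_u:\{0,1\}\to[0,B]$ satisfy $\sum_u(\mathbb E_Q[g_uX_u])^2\le B$. Then for every $f$,*
$$\mathbb E_Q\Big[f^2\prod_ug_u\Big]\le\exp\Big(1+\sum_u(\mathbb E_Qg_u-1)_+\Big)\|f\|_{2B}^2 .$$

*Proof.* Put $x_u=\mathbb E_Q[g_uX_u]$. In the semidefinite order, the Gram matrix of $(1,X_u)$ under the measure $g_uq_u$ is at most $\operatorname{diag}(\mathbb E_Qg_u+x_u^2/B,\ 2B)$. Take the tensor product over $u$. ∎

The next lemma is the core of the proof. Part (a) bounds the approximation error. Part (b) shows that the items chosen by OPT carry little penalty.

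**Lemma 4.** *In the setting of Lemma 2, let $H=h(P,P')$ and $\chi^2=H^2+\nu^2+1/N$. Let $\mathcal U$ be the set of flag patterns that make the item usable. Then:*

(a) $\mathbb E_P[\mathbf 1_{\mathcal U}\,w\,(p-\langle\phi,\vartheta\rangle)^2]\le CL^3\chi^2$.

(b) $\mathbb E_P[s\pi]\le C\epsilon\,\mathbb E_Ps+CL^3\chi^2$ *whenever $s(z)\in[0,1]$ is a nondecreasing function of $p(z)$.*

(c) $\mathbb E_P[\mathbf 1_{\mathcal U}\|\phi\|^2]\le CnN^2$.

*Proof.* Part (c) is trivial for medium and strong audiences, and part (b) is trivial for strong ones.

**Step 1: moments of low order.** Put
$$d_j^2=\sum_{|J|=j}(\alpha_J-\alpha'_J)^2,\qquad c_j=\omega+\bar\omega(-o)^j.$$
Then $c_1=0$ and $c_2=o$, and $c_j=c_3(1+o^2+\dots+o^{j-3})$ for odd $j\ge3$.

Choose $\Lambda=C(1+\|\alpha'\|)\ge1$ to bound the norms of $\alpha$, $o\alpha$, $\beta$ and their primed versions. Let $e_j$ be the Euclidean norm of the degree-$j$ coefficients of $D-D'$. By (1), (5) and Lemma 2(b),
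$$\big|\,e_j-|c_j|d_j\,\big|\le Cj\Lambda^{j-1}\nu/\sqrt{j!}. \tag{6}$$

Let $f$ be homogeneous of degree $j\in\{2,3\}$ with $\mathbb E_Qf^2=1$. Apply Lemma 3 to each of $P_0,P_1,P_0',P_1'$ with $B=K+\Lambda^2$. This gives $\mathbb E_Pf^2+\mathbb E_{P'}f^2\le C\Lambda^{2j}$. Maximizing (4) over such $f$ yields $e_j\le C\Lambda^jH$. Hence
$$d_2\le C\Lambda^2\chi,\qquad |c_3|d_3\le C\Lambda^3\chi. \tag{7}$$

**Step 2: weak audiences, all orders.** Here $\Lambda\le C$. Let $A_j$ be the array $\alpha^{\otimes j}$ with all entries that have a repeated index set to zero. Then $\|A_j\|\le\Lambda^j$ and $\|A_j-A'_j\|=\sqrt{j!}\,d_j$.

For $j\ge2$, on tuples of distinct indices, $A_j$ agrees with a tensor product of copies of $A_2$, together with one copy of $A_3$ if $j$ is odd. Telescoping gives
$$\sqrt{j!}\,d_j\le C^jd_2\quad(j\text{ even}),\qquad \sqrt{j!}\,d_j\le C^j(d_2+d_3)\quad(j\ge3\text{ odd}).$$
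For odd $j\ge3$ we have $|c_j|\le C^j|c_3|$. So (6) and (7) give $e_j\le C^j\chi/\sqrt{j!}$ for every $j\ge1$, and $e_0=0$.

By (2), the degree-$j$ coefficients of $F-\Psi$ have norm $d_j$ for even $j$. For odd $j$ they have norm at most $\|\alpha\|d_{j-1}$, where $d_0=0$. Therefore, for any $\lambda$ depending only on $\omega$,
$$\|D-D'\|_\lambda+\|F-\Psi\|_\lambda\le C\chi. \tag{8}$$

**Step 3: weak audiences, change of measure.** We claim that for some such $\lambda$ and every $f$,
$$\mathbb E_P[\mathbf 1_{\mathcal U}f^2/D']=\mathbb E_Q[\mathbf 1_{\mathcal U}f^2D/D']\le C\|f\|_\lambda^2. \tag{9}$$
We treat the summand $\omega F$ of $D$. The summand $\bar\omega P_0/Q$ is handled in the same way, with $\beta$ in place of $\alpha$.

Let $\rho_u=1+\alpha_uX_u$ and $\rho'_u=1+\alpha'_uX_u$. Call a response *low* if $\rho'_u<\frac12$. On low responses put $g_u=\tilde g_u=12K$. On the others put $g_u=\rho_u/\rho'_u$ and $\tilde g_u=\rho_u$. For $z\in\mathcal U$, Lemma 2(c) gives $\rho_u\le6K(\rho'_u+\epsilon)$ for all $u$. There are two cases.

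- If every low response in $z$ has $\rho_u'\ge\epsilon$, then $F\le F'\prod_u g_u$.
- Otherwise some low response has $\rho_u\le12K\epsilon$, and then $F\le\epsilon\prod_u\tilde g_u$.

Since $D'\ge\omega F'$, and $D'\ge w\ge\epsilon$ on $\mathcal U$, we obtain
$$\mathbf 1_{\mathcal U}\,\omega F/D'\le\prod_ug_u+\prod_u\tilde g_u.$$

Both $g_u$ and $\tilde g_u$ lie in $[0,12K]$. Moreover,
$$|g_u-1-\delta_uX_u|+|\tilde g_u-1-\alpha_uX_u|\le C(\alpha_u^2+\alpha_u'^2)X_u^2.$$
On low responses this holds because $\alpha_u'^2X_u^2\ge\frac14$. On the others, the left side equals $|\delta_u\alpha'_u|X_u^2/\rho'_u$.

It follows that $\mathbb E_Qg_u\le1+C(\alpha_u^2+\alpha_u'^2)$. Using Lemma 2(a), it also follows that $|\mathbb E_Q[g_uX_u]|\le C(|\alpha_u|+|\alpha'_u|)$. The same bounds hold for $\tilde g_u$. Lemma 3 with constant $B$ now proves (9).

Since $pD=\omega F$, we have
$$p-\langle\phi,\vartheta\rangle=\frac{p(D'-D)+\omega(F-\Psi)}{D'}.$$
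As $w\le D'$, part (a) follows from (8) and (9).

For (c), write (2) as $\Psi=\Psi_0+\sum_u\alpha_u\Psi_u$. The polynomials $\Psi_0$ and $\Psi_u$ have disjoint sets of monomials, and each has $\|\cdot\|_\lambda\le C$. So the squared norms of the coordinates of $D'\phi$ sum to at most $C(1+\sum_u\sigma_u^{-2})\le CnN$. Now use (9) and the bound $1/D'\le N$ on $\mathcal U$.

**Step 4: medium audiences.** Put $\bar\alpha=(\alpha+\alpha')/2$. Then $\|\bar\alpha\|\ge2K$ and $|\bar\alpha_u|\le K$. We have $\alpha\alpha^\top-\alpha'\alpha'^\top=\delta\bar\alpha^\top+\bar\alpha\delta^\top$. Removing the diagonal gives
$$2d_2^2\ge2\|\delta\|^2\|\bar\alpha\|^2-4\sum_u\delta_u^2\bar\alpha_u^2\ge2\|\delta\|^2.$$
Since $\Lambda^2\le CL$, (7) yields $\|\delta\|\le CL\chi$.

Expand $P_1/R$ and $P_1'/R$ as in (1), with $R$ in place of $Q$. Let $x$ and $x'$ be the vectors that replace $\alpha$ and $\alpha'$. The factors of $R$ satisfy $R_u\ge q_u/L$ and $a'_u-R_u=(a'_u-q_u)/L$. Hence
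$$\|x'\|^2=\sum_{u,\zeta}\frac{(a'_u(\zeta)-R_u(\zeta))^2}{R_u(\zeta)}\le\frac{\|\alpha'\|^2}L\le1,\qquad \|x-x'\|^2\le L\|\delta\|^2\le C.$$
Orthonormality and (5) give
$$\sum_z\frac{(P_1-P'_1)^2}R\le C\|x-x'\|^2\le CL^3\chi^2. \tag{10}$$

By (3), patterns with $P>4P'$ contribute at most $4H^2$ to (a). On the other patterns, we use $p-p'=[p(P'-P)+\omega(P_1-P'_1)]/P'$ to get
$$Pw(p-p')^2\le72\big(\sqrt P-\sqrt{P'}\big)^2+8(P_1-P'_1)^2/R.$$
Summing over $z$ and applying (10) proves (a).

**Step 5: the penalty for weak and medium audiences.** On $\{P\le4P'\}$ we have $P\pi\le\epsilon P+4\epsilon R$. Thus
$$\mathbb E_P[s\pi]\le\epsilon\,\mathbb E_Ps+4\epsilon\,\mathbb E_Rs+4H^2.$$
Let $R^\circ=\prod_u((1-\gamma)a_u+\gamma m_u)$. Then
$$h^2(R,R^\circ)\le\|(1-\gamma)\delta+\gamma\mu\|^2/\gamma\le CL^3\chi^2.$$
For weak audiences the $\delta$ term vanishes, and for medium ones it is bounded by Step 4.

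Order the two responses of each user by the likelihood ratio $a_u/b_u$. Then $p$, and hence $s$, is nondecreasing in every coordinate. Each factor of $R^\circ$ is a mixture of $a_u$ and $b_u$, so it is stochastically dominated by $a_u$. Therefore $\mathbb E_{R^\circ}s\le\mathbb E_{P_1}s\le\mathbb E_Ps/\omega$. Applying (3) to $R$ and $R^\circ$ proves (b).

**Step 6: strong audiences.** Consider $Z=\sum_u\alpha'_uX_u$. Under $P_1$ and $P'_1$, its mean is at least $\|\alpha'\|^2-\|\alpha'\|\ge\frac34\|\alpha'\|^2$. Under $P_0$ and $P'_0$, the last identity in (1) shows that its mean is at most $\|\alpha'\|\le\frac14\|\alpha'\|^2$. Under each of these four laws, the summands are independent and bounded by $K$, with total variance at most $K\|\alpha'\|^2$.

Let $\psi=\mathbf 1\{Z>\|\alpha'\|^2/2\}$. By Bernstein's inequality, $\psi$ differs from the label with probability at most $e^{-L/C}\le1/N$ under either parameter. Equivalently, $\mathbb E_P|p-\psi|\le1/N$ and $\mathbb E_{P'}|p'-\psi|\le1/N$. By (3), $\mathbb E_P|p-p'|\le3/N+2H^2$, which proves (a). ∎

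We apply Lemma 4 to item $i$ conditionally on the earlier items, on $\theta'_i$, and on the flags of the later items in its epoch. Under this conditioning $z_i$ still has law $P$. Whether OPT selects $i$ is then a nondecreasing function of $p_i$. Write
$$\Xi=\sum_{i\text{ usable}}w_i(p_i-\langle\phi_i,\vartheta\rangle)^2,\qquad \Pi=\sum_t\ \sum_{i\in S^*_t,\ i\text{ familiar}}\pi_i .$$
The sets $\mathcal C_i$ decrease, so summing over $i$ and using Lemma 1(b) gives
$$\mathbb E[\mathbf 1\{\theta\in\mathcal C_N\}\,\Xi]\le CnL^5,\qquad \mathbb E[\mathbf 1\{\theta\in\mathcal C_N\}\,\Pi]\le C\epsilon kT+CnL^5. \tag{11}$$

Let $\mathcal E_0$ be the event that $\theta\in\mathcal C_N$ and $\sum_{i\text{ usable}}\|\phi_i\|^2\le CnN^4$. By Lemma 1(a), Lemma 4(c) and Markov's inequality, $\Pr(\mathcal E_0)\ge1-2/N$. On $\mathcal E_0$, every stored matrix satisfies $\log\det V\le CnL$.

### 5.3 Selecting News

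Call an epoch *calm* if no stored matrix has its determinant more than doubled by that epoch's update.

Consider an item $i$ of class $c$ enrolled at level $\ell$ with $r_i\ge1$, and let $V=V_{\ell,c,r_i}$. Define its noiseless prediction and its bias by
$$\bar p_{i,\ell}=\phi_i^\top V^{-1}\sum_s\phi_sp_s,\qquad \Delta_{i,\ell}=|\bar p_{i,\ell}-p_i|.$$
The sum runs over the items already included in $V$. Write $\hat p_{i,\ell}=\phi_i^\top V^{-1}Y_{\ell,c,r_i}$ for the actual prediction.

These definitions cover every usable item that reaches the Estimate step. Indeed, if a slot remains after sampling, then all active usable items were enrolled, and those of rank $0$ were selected.

**Lemma 5.**

(a) *With probability at least $1-1/N$, $|\hat p_{i,\ell}-\bar p_{i,\ell}|\le\eta_\ell$ for all such pairs $(i,\ell)$.*

(b) *Summed over all such pairs in calm epochs, $\sum w_i\Delta_{i,\ell}^2\le CL^2(n+\Xi)$.*

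(c) *On $\mathcal E_0$, at most $CnL^4$ epochs are not calm. If $Z_\ell$ counts the items selected by the Sample step of level $\ell$ in calm epochs, then $\mathbb E[\mathbf 1_{\mathcal E_0}Z_\ell]\le CnL^5/\eta_\ell^2$.*

*Proof.* Let $\mathcal G_\ell$ be generated by the following, over the whole horizon: the flags, the draws $\theta'_i$, the warm-up labels, and the selections and labels from the Sample steps of levels below $\ell$. None of these is influenced by levels $\ell$ and above.

By induction over epochs, the ranks, blocks, enrolled sets and matrices of level $\ell$ are $\mathcal G_\ell$-measurable. So is $\mathcal E_0$. Labels are independent given the flags, and $\mathcal G_\ell$ reveals them by a rule that never consults an unrevealed label. In particular, it reveals no label of an item enrolled at level $\ell$. Given $\mathcal G_\ell$, those labels are therefore independent with means $p_i$, and independent of the sampling at level $\ell$.

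(a) Condition on $\mathcal G_\ell$. Write $r=r_i$, $\tau=\tau_\ell$ and $x_s=\phi_i^\top V^{-1}\phi_s$. Then $\hat p_{i,\ell}=\sum_sx_s2^{r_s}I_sy_s$, which has mean $\bar p_{i,\ell}$.

The matrices increase with the rank and with time. So the definition of rank gives
$$\sum_sx_s^2\le\phi_i^\top V^{-1}\phi_i\le2\tau2^{-r},\qquad \phi_s^\top V^{-1}\phi_s\le2\tau2^{-r_s}\quad\text{if }r_s\ge1.$$
Since $r_s\le r$, the quantity $|x_s|2^{r_s}$ is at most $2\tau$ when $r_s\ge1$, and at most $\sqrt{2\tau}$ when $r_s=0$.

Each block contributes at most one nonzero term, and different blocks are independent. The contributions are bounded by $\sqrt{2\tau}$, and their total variance is at most $\sum_sx_s^22^{r_s}\le2\tau$. By Bernstein's inequality, the deviation is at most $4L\sqrt\tau=\eta_\ell$ except with probability $2e^{-L}$. A union bound over items and levels proves (a).

(b) Fix $(\ell,c,r)$, and let $V_t$ be its matrix after epoch $t$. Let the rows of $\Phi_t$ be the features added in epoch $t$, and let $\mathbf p_t$ list the corresponding $p_i$. Define
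$$\mathcal L_t(x)=\|x\|^2+\sum_{t'\le t}\|\mathbf p_{t'}-\Phi_{t'}x\|^2,$$
with minimizer $x_t$. The noiseless predictions of the rank-$r$ items are entries of $\Phi_tx_{t-1}$.

In a calm epoch $\Phi_t^\top\Phi_t\preceq V_{t-1}$. Hence for all $x$,
$$\mathcal L_t(x)=\min\mathcal L_{t-1}+\|x-x_{t-1}\|_{V_{t-1}}^2+\|\mathbf p_t-\Phi_tx\|^2\ge\min\mathcal L_{t-1}+\tfrac12\|\mathbf p_t-\Phi_tx_{t-1}\|^2.$$
In the other epochs the minimum does not decrease. The squared biases for this triple in calm epochs therefore sum to at most
$$2\mathcal L_T(\vartheta)\le2(n+1)+2\sum_{i\text{ of class }c}(p_i-\langle\phi_i,\vartheta\rangle)^2.$$
Multiply by $2^{-c}$ and sum over classes. Then sum over the at most $L^2$ pairs $(\ell,r)$.

(c) There are at most $L^3$ matrices. On $\mathcal E_0$, each determinant doubles at most $CnL$ times. This proves the first claim.

An enrolled item of rank $r<r_{\max}$ has mass at most $\phi_i^\top V_{\ell,c,r}^{-1}\phi_i/\tau_\ell$. Consider an epoch in which the determinant of this matrix at most doubles. By $x\le2\log(1+x)$ on $[0,1]$, these quadratic forms sum to at most twice the increase of $\log\det V_{\ell,c,r}$. Items of rank $r_{\max}$ have total mass at most $1$.

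So on $\mathcal E_0$, the items enrolled at level $\ell$ whose own matrix at most doubles its determinant in their epoch have total mass at most $1+CnL^3/\tau_\ell$. This set of items is $\mathcal G_\ell$-measurable, and it contains every item counted by $Z_\ell$. Its mass is the conditional expected number of its items that are sampled. ∎

### 5.4 Proof of Theorem 1

Let $\mathcal E$ be the intersection of $\mathcal E_0$ with the event of Lemma 5(a). Its complement has probability at most $3/N$ and contributes at most $3$ to the regret. On $\mathcal E$, the epochs that are not calm contribute at most $CnkL^4$.

Now fix a calm epoch $t$ on $\mathcal E$, with $k_0$ warm-up reviews. If $k_0=k$, its regret is at most $k_0$. Otherwise, let $A$ be the set of remaining items. All of them are familiar and show no scarce response. Let $S$ be the $k-k_0$ items that INSPECTOR selects from $A$. Let $S^\circ\subseteq S_t^*$ be the best $k-k_0$ items of $A$ in the order used by OPT. The regret of the epoch is at most
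$$k_0+\sum_{i\in S^\circ}v_ip_i-\sum_{i\in S}v_ip_i. \tag{12}$$

**Surrogate values.** For $i\in A$, put $f_i=v_ip_i-\pi_i\in[-1,1]$. Starting from $[-1,1]$, the successive intervals $[\hat f_i-\eta_\ell,\hat f_i+\eta_\ell]$ are nested. Let $\tilde f_i$ be the point nearest to $f_i$ in the last of them. Then $\tilde f_i$ lies in all of them.

Each new interval is obtained by taking the interval of radius $\eta_\ell$ around $v_i\hat p_i-\pi_i$ and shifting it just far enough to fit inside the previous one. Its distance from $f_i$ is thus at most the larger of the distances of those two intervals from $f_i$. By Lemma 5(a) and induction, $|\tilde f_i-f_i|\le\max_\ell\Delta_{i,\ell}$ for usable items, where an empty maximum is $0$. For the other items, $|\tilde f_i-f_i|\le1=\pi_i$.

Put $G_i=(w_i/\epsilon)\sum_\ell\Delta_{i,\ell}^2$ for usable items, and $G_i=0$ otherwise. The inequality $\Delta\le\epsilon/w+w\Delta^2/\epsilon$ gives $|\tilde f_i-f_i|\le\pi_i+G_i$ in both cases. Therefore
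$$\tilde f_i-G_i\le v_ip_i\le\tilde f_i+2\pi_i+G_i. \tag{13}$$

**Regret for the surrogate values.** We track the largest total $\tilde f$ that can be reached by completing the current selection with active items.

The Filter step does not decrease this total. An item it selects has $\tilde f_i>x+\eta_\ell$, and fewer than $k'$ active items have that property. An item it deactivates has $\tilde f_i<x-\eta_\ell$, while at least $k'$ active items have $\tilde f\ge x-\eta_\ell$.

After the Filter step of level $\ell$, the surrogate values of the active items differ by at most $6\eta_\ell$. Initially they differ by at most $2$. So each item sampled at level $\ell$ decreases the total by at most $12\eta_\ell$, and each item of the final fill decreases it by at most $6\epsilon$. Summing over calm epochs gives
$$\sum_t\Big(\sum_{i\in S^\circ}\tilde f_i-\sum_{i\in S}\tilde f_i\Big)\le12\sum_\ell\eta_\ell Z_\ell+6\epsilon kT. \tag{14}$$

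**Adding up.** By (12)–(14) and Lemma 5(b), the regret of the calm epochs on $\mathcal E$ is at most the number of warm-up reviews plus
$$12\sum_\ell\eta_\ell Z_\ell+6\epsilon kT+2\Pi+\frac{CL^2(n+\Xi)}{\epsilon}.$$
Take expectations, using Lemma 1(c), Lemma 5(c), (11) and $\sum_\ell1/\eta_\ell\le4/\epsilon$. We obtain
$$\operatorname{Regret}(T)\le C\Big(nkL^4+\frac{nL^7}{\epsilon}+\epsilon kT\Big).$$
Since $\epsilon=\sqrt{n/(kT)}$, this is at most $CL^7(\sqrt{nkT}+nk)$. ∎

## 6 Conclusions

We determined the minimax regret of fake news detection via crowd signals up to logarithmic factors, in the setting of the main theorem of [16]. The term $\sqrt{nkT}$ is the cost of learning about $n$ users from $kT$ labels. The term $nk$ is the cost of receiving those labels in batches. The volume of news enters only through logarithms, and the bound is uniform over the users' accuracies and engagement.

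Several questions remain open. We do not know whether the same rate can be attained in polynomial time, or by DETECTIVE itself. We have not optimized the logarithmic factors or the dependence on $\omega$. It would also be useful to treat audiences that react to the algorithm, and news that remains worth blocking for several epochs.

## References

[1] P. Auer. Using confidence bounds for exploitation-exploration trade-offs. *JMLR* 3, 2002.

[2] S. Bae and D. Lee. Logistic bandits with $\tilde O(\sqrt{dT})$ regret without context diversity assumptions. arXiv:2604.22161, 2026.

[3] W. Chu, L. Li, L. Reyzin and R. Schapire. Contextual bandits with linear payoff functions. *AISTATS*, 2011.

[4] M. Cohen, C. Musco and J. Pachocki. Online row sampling. *APPROX/RANDOM*, 2016.

[5] A. P. Dawid and A. M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics* 28, 1979.

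[6] L. Faury, M. Abeille, C. Calauzènes and O. Fercoq. Improved optimistic algorithms for logistic bandits. *ICML*, 2020.

[7] A. Jaffe, B. Nadler and Y. Kluger. Estimating the accuracies of multiple classifiers without labeled data. *AISTATS*, 2015.

[8] K.-S. Jun, L. Jain, B. Mason and H. Nassif. Improved confidence bounds for the linear logistic model and applications to bandits. *ICML*, 2021.

[9] J. Kim, B. Tabibian, A. Oh, B. Schölkopf and M. Gomez-Rodriguez. Leveraging the crowd to detect and reduce the spread of fake news and misinformation. *WSDM*, 2018.

[10] T. Lattimore, C. Szepesvári and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.

[11] G. Neu, J. Olkhovskaya, M. Papini and L. Schwartz. Lifting the information ratio: an information-theoretic analysis of Thompson sampling for contextual bandits. *NeurIPS*, 2022.

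[12] I. Osband, D. Russo and B. Van Roy. (More) efficient reinforcement learning via posterior sampling. *NeurIPS*, 2013.

[13] F. Parisi, F. Strino, B. Nadler and Y. Kluger. Ranking and combining multiple predictors without labeled data. *PNAS* 111, 2014.

[14] H. Qin and C. Zhang. Optimal and efficient contextual combinatorial semi-bandits with general function approximation. arXiv:2607.13686, 2026.

[15] K. Takemura, S. Ito, D. Hatano, H. Sumita, T. Fukunaga, N. Kakimura and K. Kawarabayashi. Near-optimal regret bounds for contextual combinatorial semi-bandits with linear payoff functions. *AAAI*, 2021.

[16] S. Tschiatschek, A. Singla, M. Gomez Rodriguez, A. Merchant and A. Krause. Fake news detection in social networks via crowd signals. *WWW Companion*, 2018. arXiv:1711.09025.

[17] T. Zhang. From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Annals of Statistics* 34, 2006.

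[18] F. Zhdanov and Y. Kalnishkan. An identity for kernel ridge regression. *Theoretical Computer Science* 473, 2013.
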